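\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\Z{\mathbb{Z}}
\newcommand{\bFDR}{\textnormal{bFDR}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Two limits on improving the minimally adaptive\\ Support Line procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimally adaptive Support Line procedure (MASL) of \citet{mix} controls the boundary false discovery rate (bFDR) whenever the Support Line (SL) procedure has bFDR at most $\pi_0a$ at every level $a$. We show that MASL is admissible under this assumption, for all $m\ge2$ and $\alpha\in(0,1)$, even among randomized and non-monotone procedures. Every uniform improvement fails under a law with independent uniform nulls and at most one non-null $p$-value, which may depend on them. We then characterize the joint laws of uniform null $p$-values for which SL keeps its guarantee against every collection of non-null $p$-values independent of the nulls. For $\alpha\le1$, the bFDR always equals $\pi_0\alpha$ if and only if the nulls form a stationary point process on $[0,\alpha]$. It never exceeds $\pi_0\alpha$ if and only if an explicit measure of clustering is nonincreasing under shifts to the right. As a result, MASL is valid under some strong forms of dependence, while three nonnegatively correlated Gaussian nulls can break the $\pi_0\alpha$ bound at any level $\alpha\le1$.
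\end{abstract}

\section{Introduction}

A list of discoveries can be judged by its weakest entry. Let $p_1,\dots,p_m$ be $p$-values for null hypotheses $H_1,\dots,H_m$, of which a fraction $\pi_0$ are true, and order the hypotheses so that $p_{(1)}\le\dots\le p_{(m)}$. The boundary false discovery rate \citep{xsf} of a procedure that rejects the first $R$ of them is
\[
\bFDR(R)=\P(R>0\text{ and }H_{(R)}\text{ is true}).
\]
The Support Line procedure SL$(\alpha)$ of \citet{sxf} takes $R=R_\alpha$, the largest minimizer of $p_{(k)}-\alpha k/m$ over $k=0,\dots,m$, where $p_{(0)}=0$. If the $p$-values are independent and the nulls are uniform, then
\begin{equation}\label{eq:known}
\bFDR(R_\alpha)=\pi_0\alpha\qquad(0\le\alpha\le1)
\end{equation}
\citep{sxf,xsf}. For $\pi_0=1$ this is the identity of \citet{simes}.

The factor $\pi_0$ leaves room for more rejections. \citet{mx} use that room by estimating $\pi_0$, and \citet{anchor} improves SL uniformly through the e-closure principle of \citet{xu}. In analogy with the minimally adaptive Benjamini--Hochberg procedure (MABH, \citealp{sg}), \citet{mix} define MASL$(\alpha)$ for $m\ge2$ by
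\[
R_\alpha^+=1\{R_\alpha>0\}\,R_{m\alpha/(m-1)}.
\]
Their main result, Proposition 1, says that $\bFDR(R^+_\alpha)\le\alpha$ under any law for which
\begin{equation}\label{eq:hyp}
\bFDR(R_a)\le\pi_0a\qquad\text{for all }a\ge0.
\end{equation}
They raise two questions. The first is whether MASL is admissible in a suitable class of non-monotone procedures. It is prompted by a theorem of Ramdas that MABH is admissible among deterministic monotone procedures (see \citealp{iwr}). The second is when the bound $\pi_0\alpha$ holds without independence.

Some results under dependence are known. \citet{mix} bound the bFDR of SL by $\alpha$ when $m=2$, under positive regression dependence (PRDS, \citealp{by}). \citet{lzd} find its exact worst case for every $m$ when the nulls are PRDS. Their extremal laws have independent nulls, and use either dependent non-nulls or conservative nulls. \citet{grx} treat conformal $p$-values, and \citet{zhang} use closed testing to handle arbitrary dependence. None of these results identifies the forms of dependence that preserve the bound $\pi_0\alpha$.

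In this note we address both questions. Theorem~\ref{thm:adm} shows that no uniform improvement of MASL is valid under \eqref{eq:hyp}. Theorem~\ref{thm:char} gives a necessary and sufficient condition on uniform nulls for the bound $\pi_0\alpha$ to hold against all non-nulls independent of them. Exact equality turns out to be equivalent to stationarity. Under the global null, the sufficiency of stationarity is a form of the ballot theorem \citep{takacs,kallenberg}. The new points are that it survives the addition of arbitrary independent non-nulls, and that stationarity then becomes necessary.

\section{Main results}

\subsection{Admissibility of MASL}

A procedure is a measurable function $R$, with values in $\{0,\dots,m\}$, of $p=(p_1,\dots,p_m)$ and possibly an independent random seed. It need not be symmetric or monotone. We say that $R$ \emph{improves} MASL$(\alpha)$ if $R\ge R_\alpha^+$ always and the set
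\[
A=\{p\in[0,1]^m:\P(R>R_\alpha^+\mid p)>0\}
\]
has positive Lebesgue measure. Let $B_a$ be the index of the last hypothesis rejected by SL$(a)$, with $B_a=0$ if $R_a=0$.

\begin{theorem}\label{thm:adm}
Let $m\ge2$ and $\alpha\in(0,1)$, and suppose that $R$ improves \textnormal{MASL}$(\alpha)$. Then $\bFDR(R)>\alpha$ under some law with the following properties.
\begin{enumerate}
\item[(i)] At most one hypothesis is false, and the null $p$-values are independent $\textnormal{Uniform}(0,1)$ variables.
\item[(ii)] For every true $H_i$ and every $a\ge0$, we have $\P(B_a=i)\le a/m$, with equality for $a\le1$. In particular, \eqref{eq:hyp} holds.
\end{enumerate}
The law can be chosen to have a density that is arbitrarily close, in supremum norm, to a product density.
\end{theorem}

We start from an independent law under which MASL has bFDR exactly $\alpha$, and move a little mass to a place where $R$ errs and MASL does not. This disturbs the error probabilities of SL at a continuum of levels. A second perturbation repairs them all at once.

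\begin{proof}
Suppose first that $R_\alpha^+=0$ on a subset of $A$ of positive measure. Take $m$ independent uniform nulls. Then $\P(B_a=i)=\min(a,1)/m$, and $\bFDR(R)=\P(R>0)>\P(R_\alpha>0)=\alpha$.

Otherwise, put $n=m-1$ and $b_s=B_{ms/n}$. Thus $b_s$ is the boundary index of the support line with slope $s/n$, and MASL has boundary index $b_\alpha$ whenever $R^+_\alpha>0$. After relabeling, there is a $\delta>0$ such that
\[
A'=\{p\in A: R_\alpha^+>0,\ b_\alpha=m,\ \min\nolimits_i p_i\ge\delta\}
\]
has positive measure. Let $H_m$ be the only false hypothesis, write $p=(u,q)$ with $u\in[0,1]^n$, and set
\[
\ell=\frac{\delta}{2n},\qquad \kappa=\min\Big\{\frac\alpha m,\ 1-\alpha,\ \ell\Big\}.
\]
We will use the fact that $s\mapsto\int1\{b_s=i\}\,g(p)\,dp$ is Lipschitz for bounded $g$. Indeed, if $b_s\ne b_t$, then two ranks give the same objective value at some slope between $s/n$ and $t/n$. Hence some difference $p_j-p_{j'}$, with $j\neq j'$ and $p_0=0$, lies in one of $m$ fixed intervals of length at most $2|t-s|$. The set of such $p$ has measure $O(|t-s|)$.

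\emph{Step 1: an independent law.} Let $f_0(u,q)=1\{q\le\kappa\}/\kappa$, and let $\beta(s)=\P(1\le b_s\le n)$ under this density. By symmetry, $\P(b_s=i)=\beta(s)/n$ for $1\le i\le n$. We claim that
\begin{equation}\label{eq:beta}
\beta(s)=s\quad(s\le1-\kappa),\qquad \beta(s)<s\quad(s>1-\kappa).
\end{equation}
For $s\le n/m$ this is \eqref{eq:known}, and for $s>1$ it is trivial. For $n/m<s\le1$ the slope $s/n$ exceeds $q$, so the objective at the rank of $q$ is no larger than at any earlier rank. Given $q$, the variables $v_i=(u_i-q)\bmod1$ are independent uniforms, and the boundary is null exactly when
\[
v_{(k)}\le\min\{ks/n,\ 1-q\}\quad\text{for some }k\ge1.
\]
Without the cap $1-q$, this event has probability $s$ by Simes' identity. The cap has no effect if $s\le1-q$. If $s>1-q$, it removes at least the event that all $v_i$ lie in $(1-q,s]$. This proves \eqref{eq:beta}. Since $\beta$ is continuous and bounded,
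\[
\gamma:=\inf_{s\ge1-\kappa/2}\{s-\beta(s)\}>0.
\]

\emph{Step 2: moving mass to $A'$.} For $1\le i\le n$, define
\[
\varphi(u,q)=1_{A'}(u,q)-f_0(u,q)\int_0^11_{A'}(u,q')\,dq',\qquad
\Delta_i(s)=\int1\{b_s=i\}\,\varphi(p)\,dp.
\]
Then $\int\varphi(u,q)\,dq=0$, and $\Delta_i$ is Lipschitz with $|\Delta_i|\le1$. Also $\Delta_i(s)=0$ for $s<\delta/2$, because $b_s=i$ requires $u_i\le ms/n\le2s$, whereas $\varphi$ vanishes unless $u_i\ge\delta$.

\emph{Step 3: repairing all levels.} Let $\chi$ be Lipschitz with values in $[0,1]$, equal to $1$ for $s\le1-\kappa/2$ and to $0$ for $s\ge1-\kappa/4$. Put $D_i=\chi\Delta_i$, extended by zero to negative arguments. It is Lipschitz and supported in $[\delta/2,1-\kappa/4]$. Let $w$ be a Lipschitz probability density on $\mathbb R$ supported in $[0,\kappa/4]$, and define
\[
\psi_i(u,q)=\frac{1\{u_i-\ell<u_j<u_i\text{ for all }j\ne i\}}{\ell^{\,n-1}}\ \frac{\partial}{\partial q}\big\{w(q)D_i(u_i-q)\big\},
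\]
with the derivative set to zero where it does not exist. This function is bounded, and $\int\psi_i(u,q)\,dq=0$.

Where $\psi_i\neq0$, we have $u_i-q\ge n\ell$ and $q\le\kappa\le\ell$. So $q$ has rank $1$ and $u_i$ has rank $m$. For $1\le k\le n-1$,
\[
p_{(k+1)}-q>u_i-q-\ell\ge\frac kn(u_i-q).
\]
The intermediate order statistics therefore lie strictly above the chord from rank $1$ to rank $m$, and none of them is the boundary at any slope. Rank $m$ does at least as well as rank $1$ if and only if $s\ge u_i-q$. In that case $s/n\ge\ell\ge q$, so rank $1$ does at least as well as rank $0$. Hence $b_s=i$ if and only if $s\ge u_i-q$, and $b_s$ is never another null index. Integrating out the other nulls gives
\begin{align*}
\int1\{b_s=i\}\,\psi_i(p)\,dp
&=\int_0^1\!\int_{x-s}^\infty\frac{\partial}{\partial q}\big\{w(q)D_i(x-q)\big\}\,dq\,dx\\
&=-D_i(s)\int_0^1w(x-s)\,dx=-D_i(s).
\end{align*}

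\emph{Step 4: the perturbed law.} Let $f_\eta=f_0+\eta(\varphi+\sum_i\psi_i)$. The perturbation is bounded, can be negative only where $q\le\kappa$, and integrates to zero in $q$. So for small $\eta>0$, $f_\eta$ is a density under which $u$ is uniform on $[0,1]^n$, which is (i). Under $f_\eta$,
\[
\P(b_s=i)=\frac{\beta(s)}n+\eta\{1-\chi(s)\}\Delta_i(s),\qquad 1\le i\le n.
\]
If $\eta\le\gamma/n$, this is at most $s/n$ for all $s$, with equality for $s\le1-\kappa$. Since $n/m\le1-\kappa$, (ii) follows.

Almost surely, either $q\le\kappa\le\alpha/m$ or $p\in A'$. In both cases MASL rejects $H_m$. Its boundary index is therefore $b_\alpha$, and $\bFDR(R_\alpha^+)=\alpha$ because $\alpha\le1-\kappa$. Moreover, every hypothesis that MASL retains is true, so $R$ makes a boundary error whenever $R>R_\alpha^+$. On $A'$, MASL makes no boundary error and $f_\eta=\eta$. Hence
\[
\bFDR(R)\ge\alpha+\eta\int_{A'}\P(R>R_\alpha^+\mid p)\,dp>\alpha.
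\]
Taking $\eta$ small gives the last assertion.
\end{proof}

\subsection{The null laws for which SL keeps its guarantee}

Now let $U=(U_1,\dots,U_n)$ be any number $n\ge1$ of null $p$-values, with Uniform$(0,1)$ marginals and an arbitrary joint law. A \emph{completion} of $U$ consists of an integer $m\ge n$ and a vector of $m-n$ non-null $p$-values independent of $U$. Almost surely no null is tied with a non-null, so the bFDR does not depend on how ties are broken.

Write $N(t)=\#\{i:U_i\le t\}$ and $N(s,t]=N(t)-N(s)$. For $c$ in $\mathcal D_\alpha=\{c:0\le c_1\le\dots\le c_n\le\alpha\}$, define
\[
C(c)=\E\max_{1\le j\le n}\big\{N(c_1,c_j]-(j-1)\big\}.
\]
This measures how much the nulls cluster to the right of $c_1$. For $n=2$ it is the probability that both lie in $(c_1,c_2]$. Let $c+\theta=(c_1+\theta,\dots,c_n+\theta)$, and call $(c,\theta)$ a \emph{shift} if $\theta>0$ and both $c$ and $c+\theta$ belong to $\mathcal D_\alpha$. For $\alpha\in(0,1]$, we call $U$
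\begin{itemize}
\item \emph{declustering on $[0,\alpha]$} if $C(c+\theta)\le C(c)$ for every shift;
\item \emph{stationary on $[0,\alpha]$} if, for every $\theta\in(0,\alpha)$, the processes $N(\theta,\theta+t]$ and $N(t)$, indexed by $0\le t\le\alpha-\theta$, have the same law.
\end{itemize}

\begin{theorem}\label{thm:char}
Let $U$ have uniform marginals and let $\alpha\in(0,1]$. Then
\begin{equation}\label{eq:sup}
\sup_{\textnormal{completions}}\frac{\bFDR(R_\alpha)}{\pi_0\alpha}
=1+\sup_{\textnormal{shifts}}\frac{C(c+\theta)-C(c)}{n\theta},
\end{equation}
and the same identity holds with infima. Furthermore,
\begin{enumerate}
\item[(a)] $\bFDR(R_\alpha)\le\pi_0\alpha$ for every completion if and only if $U$ is declustering on $[0,\alpha]$;
\item[(b)] $\bFDR(R_\alpha)=\pi_0\alpha$ for every completion if and only if $U$ is stationary on $[0,\alpha]$.
\end{enumerate}
\end{theorem}

The proof rests on an exact formula for the bFDR. Put
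\[
F(c)=\E\max_{1\le j\le n}\{N(c_j)-j+1\},
\]
so that $F(c)=nc_1+C(c)$ when $c_1\le1$. Uniform marginals give
\begin{equation}\label{eq:lip}
|F(c)-F(c')|\le n\sum_{j=1}^n|c_j-c_j'|.
\end{equation}

\begin{lemma}\label{lem:rep}
Let $\alpha>0$ and $d=\alpha/m$. For any fixed values of the non-null $p$-values, there are finitely many shifts $(c^r,\theta_r)$ with $\sum_r\theta_r=d$ and
\begin{equation}\label{eq:rep}
\bFDR(R_\alpha)=\sum_r\{F(c^r+\theta_r)-F(c^r)\}.
\end{equation}
Suppose that $\alpha\le1$, that $0\le k_1<\dots<k_n\le m-1$ are integers, and that the non-nulls are the points $ld$ with $l\in\{1,\dots,m\}\setminus\{k_1+1,\dots,k_n+1\}$. Then the sum has a single term, and $\bFDR(R_\alpha)=F(dk+d)-F(dk)$.
\end{lemma}

\begin{proof}
Let $G(t)$ count the non-null $p$-values in $[0,t]$, and let $Q$ consist of their values together with $0$. Define
\[
h(t)=G(t)-t/d,\qquad h^*=\max_{t\ge0}h(t),\qquad M=\max_{t\ge0}\{N(t)+h(t)\}.
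\]
The function $h$ is right-continuous, jumps only upward and only on $Q$, and otherwise has slope $-1/d$. In particular $h^*\in h(Q)$ and $h^*\ge0$.

By the definition of SL, $M=R_\alpha-p_{(R_\alpha)}/d$. If there is no boundary error, then $p_{(R_\alpha)}\in Q$, and so $M\in h(Q)+\Z$. If there is one, then $p_{(R_\alpha)}$ is one of the $U_i$, which almost surely avoid $Q+d\Z$. Thus, almost surely, a boundary error occurs if and only if $M\notin h(Q)+\Z$.

Let $0=v_0<\dots<v_K=1$ be the points of $h^*-h(Q)+\Z$ in $[0,1]$. The function $X(v)=\lfloor M-h^*+v\rfloor$ has a unit jump at each point of $h^*-M+\Z$ and is otherwise constant. Therefore, almost surely,
\begin{equation}\label{eq:jump}
1\{\text{boundary error}\}=\sum_{r=1}^K\{X(v_r-)-X(v_{r-1}+)\}.
\end{equation}

To compute $X(v)$ for $v\in(0,1)$, define the last passage times
\[
c_j(v)=\max\{t\ge0:h(t)\ge h^*-j+1-v\},\qquad j\ge1.
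\]
They increase with $j$, and $h(c_j(v))=h^*-j+1-v$. For $j\le n$ this gives $c_j(v)\le d(m-n+j)\le\alpha$, so $c(v)=(c_1(v),\dots,c_n(v))\in\mathcal D_\alpha$. For an integer $l$, we claim that
\[
M\ge h^*+l-v\quad\Longleftrightarrow\quad N(c_j(v))-j+1\ge l\ \text{ for some }j\ge1.
\]
The implication from right to left follows by evaluating $N+h$ at $c_j(v)$. Conversely, let $t$ attain $M$ and put $j=N(t)-l+1$. Then $j-1\ge h^*-h(t)-v>-1$. Hence $j\ge1$ and $t\le c_j(v)$, which proves the claim. It follows that $X(v)=\max_{j\ge1}\{N(c_j(v))-j+1\}$. The terms with $j>n$ are at most $0$ and the first term is at least $0$, so
\[
\E X(v)=F(c(v)).
\]

Let $t_j$ be the largest point of $Q$ with $h(t_j)\ge h^*-j+1-v$. It does not change as $v$ ranges over $(v_{r-1},v_r)$. There is no point of $Q$ in $(t_j,c_j(v)]$, so
\[
c_j(v)=t_j+d\{h(t_j)-h^*+j-1+v\}.
\]
All coordinates of $c(v)$ thus move at the same speed $d$ on this interval. Set $c^r=c(v_{r-1}+)$ and $\theta_r=d(v_r-v_{r-1})$. Taking expectations in \eqref{eq:jump}, with bounded convergence and \eqref{eq:lip}, gives \eqref{eq:rep}.

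For the stated configuration, $h(ld)=-\#\{j:k_j<l\}$ for $l=0,\dots,m$. Hence $h^*=0$, $K=1$ and $c_j(v)=(k_j+v)d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Write $\sigma(c,\theta)=\{C(c+\theta)-C(c)\}/(n\theta)$. Since $\pi_0\alpha=nd$, Lemma~\ref{lem:rep} gives, conditionally on the non-nulls,
\[
\frac{\bFDR(R_\alpha)}{\pi_0\alpha}=1+\sum_r\frac{\theta_r}{d}\,\sigma(c^r,\theta_r).
\]
The weights $\theta_r/d$ sum to one. So the ratio lies between $1+\inf\sigma$ and $1+\sup\sigma$ for every completion.

Conversely, fix a shift $(c,\theta)$. For large $m$, let $k_j=\lfloor c_j/d\rfloor+j-1$ and $L=\lfloor\theta/d\rfloor-n\ge1$. The second part of Lemma~\ref{lem:rep} applies to each of the vectors $k,k+1,\dots,k+L-1$. The average of the ratio over these $L$ completions telescopes to $1+\sigma(dk,dL)$. By \eqref{eq:lip}, this tends to $1+\sigma(c,\theta)$ as $m\to\infty$. This proves \eqref{eq:sup}, its version with infima, and (a).

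It also shows that equality holds for every completion if and only if $C(c+\theta)=C(c)$ for every shift. Stationarity clearly implies this. For the converse, fix $\theta\in(0,\alpha)$ and put $T=\alpha-\theta$. Regard $N(t)$ and $N(\theta,\theta+t]$, for $t\le T$, as random configurations of at most $n$ points in $(0,T]$, counted with multiplicity. Let $\nu$ be the difference of their laws. For a configuration $x=(x_1\le x_2\le\cdots)$ with counting function $N_x$, and for $0\le c_1\le\dots\le c_k\le T$, let
\[
W_k(x)=\max_{j\le k}\{N_x(c_j)-j+1\},\qquad W_0=0.
\]
Repeat $c_k$ to obtain a vector $c$ of length $n$, which leaves the maximum unchanged. The two expectations of $W_k$ are then $nc_1+C(c)$ and $nc_1+C(c+\theta)$. Hence $\int W_k\,d\nu=0$ for all $k\le n$.

Suppose that $\nu\ne0$. Let $k$ be the largest integer for which the restriction $\nu_k$ of $\nu$ to $k$-point configurations is nonzero. Then $k\ge1$, as $\nu$ has total mass zero. On configurations with at most $k$ points, $N_x(c_k)-k+1\le1$ and $W_{k-1}\ge0$, so
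\[
W_k(x)-W_{k-1}(x)=1\{x\text{ has $k$ points},\ x_1>c_1,\dots,x_{k-1}>c_{k-1},\ x_k\le c_k\}.
\]
Thus $\nu_k$ vanishes on the box $(c_1,T]\times\dots\times(c_{k-1},T]\times(0,c_k]$ whenever $c$ is ordered. The same holds for every $c\in[0,T]^k$. Indeed, $x$ is ordered, so we may replace $c_1,\dots,c_{k-1}$ by their running maxima, and the event is empty if $c_k$ is below the last of these. The boxes form a $\pi$-system that contains $(0,T]^k$ and generates its Borel sets. So $\nu_k=0$, a contradiction. This proves (b).
\end{proof}

\begin{corollary}\label{cor:masl}
Let $m\ge2$ and $0<\alpha'=m\alpha/(m-1)\le1$. Suppose that the null $p$-values are uniform, are jointly independent of the non-nulls, and split into independent blocks that are each declustering on $[0,\alpha']$. Then $\bFDR(R_\alpha^+)\le\alpha$.
\end{corollary}

\begin{proof}
Let $a\le\alpha'$. Apply Theorem~\ref{thm:char}(a) to one block, with all remaining $p$-values as the completion. The boundary of SL$(a)$ lies in that block with probability at most $a/m$ times its size. Summing over blocks gives $\bFDR(R_a)\le\pi_0a$. We finish as in \citet{mix}. If $\pi_0=1$, then $\bFDR(R_\alpha^+)=\bFDR(R_\alpha)\le\alpha$. Otherwise $\bFDR(R_\alpha^+)\le\bFDR(R_{\alpha'})\le\pi_0\alpha'\le\alpha$.
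\end{proof}

\section{Elaboration for particular null laws}

Table~\ref{tab} lists the behavior of SL for several families of null laws. Its entries are proved in Appendix~\ref{app}.

\begin{table}[ht]
\centering
\caption{The bFDR of SL$(\alpha)$ over all completions of $n$ uniform nulls, for $\alpha\in(0,1]$. Gaussian $p$-values are one-sided.}
\label{tab}
\vspace{1ex}
\begin{tabular}{cll}
\toprule
& Law of the nulls & bFDR\\
\midrule
1 & Rotation invariant & Always $=\pi_0\alpha$\\
2 & Pareto-type lower tail on $[0,\alpha]$ & Always $\le\pi_0\alpha$\\
3 & Gaussian pair, $0<\rho<1$ & Always $\le\pi_0\alpha$ iff $\alpha\le1/2$\\
4 & Gaussian, $\mathbf 1^\top\Sigma^{-1}\mathbf 1>n$ & Can exceed $\pi_0\alpha$, for every $\alpha$\\
5 & Gaussian, any $\Sigma$, $\alpha>1/2$ & Always $\le\pi_0\alpha$ iff all $\Sigma_{ij}\in\{0,1\}$\\
6 & Common random cell & Can approach $n\pi_0\alpha$ in ratio\\
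\bottomrule
\end{tabular}
\end{table}

\subsection{Dependence that preserves the bound}

Call $U$ \emph{rotation invariant} if the law of the multiset $\{(U_i+\theta)\bmod1\}$ does not depend on $\theta$. An example is $U_i=(V+\xi_i)\bmod1$, with $V$ uniform and $\xi$ an arbitrary vector independent of $V$. This includes independent nulls, independent groups of exact duplicates, and evenly spaced nulls. SL has the same bFDR in all of these cases. For rotation invariant nulls the upper bound also holds at levels above one. Every completion therefore satisfies \eqref{eq:hyp}, and MASL is valid at every $\alpha$.

For a second family, let $V$ be uniform and independent of a vector $Y\in[\alpha,\infty)^n$ with $\E(1/Y_i)=1$ for all $i$, and suppose that
\begin{equation}\label{eq:pareto}
\min(U_i,\alpha)=\min(VY_i,\alpha),\qquad i=1,\dots,n.
\end{equation}
This is the tail structure of the generalized Pareto copulas of extreme value theory \citep{fpw}. The dependence among the $Y_i$ is unrestricted.

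By Corollary~\ref{cor:masl}, independent blocks from rows 1--3 may be combined freely, provided that each meets its condition at level $\alpha'$. The analyst does not need to know the blocks.

\subsection{Positive dependence that breaks the bound}

Let $U_i=1-\Phi(Z_i)$, where $Z\sim N(0,\Sigma)$ and $\Sigma$ is a correlation matrix. Positively correlated pairs preserve the bound at conventional levels, but triples need not. If $\Sigma_{12}=0$ and $\Sigma_{13}=\Sigma_{23}=0.7$, then $\Sigma$ is positive definite and $\mathbf 1^\top\Sigma^{-1}\mathbf 1=10>3$, so row 4 applies. These nulls are PRDS, since their correlations are nonnegative \citep{by}. Rows 1 and 5 show that Gaussian nulls satisfy \eqref{eq:hyp} for every completion exactly when any two of them are independent or identical.

We can also measure the largest possible violation. By \eqref{eq:lip} and \eqref{eq:rep}, every completion of any $n$ uniform nulls satisfies
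\[
\bFDR(R_\alpha)\le n\,\pi_0\alpha.
\]
For row 6, cut $[0,1]$ into $J\ge n/\alpha$ equal cells, choose one uniformly, and draw all nulls independently and uniformly from it. Given $U_i=t$, the other nulls are independent uniforms on the cell containing $t$, so this law is PRDS. The factor $n$ is therefore the best that holds for all $m$, even for exchangeable PRDS nulls.

\section{Discussion}

Theorem~\ref{thm:adm} shows that the conclusion of Proposition 1 of \citet{mix} cannot be strengthened by adding rejections. Any validity proof for a uniform improvement of MASL must use more than the joint law of the nulls and the bounds $\P(B_a=i)\le a/m$. For instance, no such improvement comes from an e-closure whose local e-values are fixed mixtures of normalized SL boundary indicators at prespecified levels and of e-values computed from the $p$-values in the intersection alone. The non-null $p$-value in our construction depends slightly on the nulls. We do not claim admissibility in the smaller model of full independence, where leave-one-out arguments such as that of \citet{anchor} are available.

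The necessity statements in Theorem~\ref{thm:char} range over completions of every size. For a fixed $m$, or for restricted non-null distributions, weaker conditions may suffice. The theorem also concerns the bound $\pi_0\alpha$ for SL, and a violation of that bound need not push the bFDR of MASL above $\alpha$. One natural case that we have not settled is whether three or more positively equicorrelated Gaussian nulls are declustering on $[0,1/2]$.

\appendix
\section{Appendix}
\subsection{Proofs for Table~\ref{tab}}\label{app}

\emph{Row 1.} Let $N'$ be the counting function of the points $(U_i-\theta)\bmod1$. It has the same law as $N$, and almost surely $N'(t)=N(\theta,\theta+t]$ for $t\le1-\theta$. So $U$ is stationary on $[0,1]$, and Theorem~\ref{thm:char}(b) applies. For levels above one, note that $N(t+\theta)\le N(\theta)+N'(t)$ for all $t\ge0$. This gives $F(c+\theta)\le F(c)+n\theta$, and \eqref{eq:rep} yields $\bFDR(R_a)\le\pi_0a$ for every $a>0$.

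\medskip\noindent
\emph{Row 2.} SL$(\alpha)$ never rejects a $p$-value above $\alpha$, and the exact values of such $p$-values do not affect its output. By \eqref{eq:pareto}, we may replace $U_i$ by $VY_i$. Condition on the non-nulls and on $Y=y$, relabel so that $y_1\le\dots\le y_n$, and break ties among nulls by index. Let $e_i$ be the conditional probability that null $i$ is the boundary.

For $0\le r\le n$, let $M_r(v)$ be the maximum $M$ from the proof of Lemma~\ref{lem:rep}, computed with the same $d$ from the non-nulls and $vy_1,\dots,vy_r$ only. As a maximum of terms $k-p_{(k)}/d$, it is continuous, piecewise linear and nonincreasing in $v$. It takes values in $[h^*,h^*+r]$. For almost every $v$ at which null $i$ is the boundary of this reduced problem, its slope is $-y_i/d$.

If null $i\le r$ is the boundary of the full problem, then it is also the boundary of the reduced one. This is because deleting $p$-values of higher rank leaves the order statistics up to its rank unchanged and can only raise the later ones. Integrating the slope of $M_r$ over $v\in(0,1)$ gives
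\[
\sum_{i\le r}y_ie_i\le rd,\qquad r=1,\dots,n.
\]
Since $1/y_i$ is nonincreasing, summation by parts yields $\sum_ie_i\le d\sum_i1/y_i$. The expectation of the right side is $nd=\pi_0\alpha$.

\medskip\noindent
\emph{Row 3.} Let $I=(s,t]$ with $0<s<t<1$, and write $z_t=\Phi^{-1}(1-t)$. Here $C(s,t)=\P(U_1,U_2\in I)$, whose derivative under a common shift of $s$ and $t$ is
\[
2\{\P(U_2\in I\mid U_1=t)-\P(U_2\in I\mid U_1=s)\}.
\]
Given $Z_1=z$, we have $Z_2\sim N(\rho z,1-\rho^2)$. The probability that $Z_2$ lies between $z_t$ and $z_s$ is strictly decreasing in $|\rho z-\bar z|$, where $\bar z=(z_s+z_t)/2$. Moreover,
\[
(\rho z_t-\bar z)^2-(\rho z_s-\bar z)^2=\rho(1-\rho)(z_s-z_t)(z_s+z_t).
\]
So the derivative has the sign of $-(z_s+z_t)$, which is the sign of $s+t-1$. By continuity of $C$, the pair is declustering on $[0,\alpha]$ if and only if $\alpha\le1/2$.

\medskip\noindent
\emph{Row 4.} Here $\Sigma$ is nonsingular and necessarily $n\ge2$. For $c=(s,\dots,s,t)$, $C(c)$ is the probability that all nulls lie in $(s,t]$. The density of $U$ is continuous on $(0,1)^n$, and its value at $(t,\dots,t)$ is proportional to
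\[
\exp\{-z_t^2(\mathbf 1^\top\Sigma^{-1}\mathbf 1-n)/2\}.
\]
This is strictly increasing on $(0,1/2)$. Short intervals therefore violate the declustering condition on $[0,\alpha]$ for every $\alpha>0$.

\medskip\noindent
\emph{Row 5.} If all correlations are $0$ or $1$, the nulls form independent groups of duplicates, and row 1 applies. Conversely, suppose that $U$ is declustering on $[0,\alpha]$ with $\alpha>1/2$. If the first $r$ entries of $c$ equal $s$ and the others equal $t$, then $C(c)=\E(N(s,t]-r)_+$. Summing over $r=1,\dots,n-1$ shows that
\[
S(I)=\E\binom{N(I)}2=\sum_{i<j}\P(U_i,U_j\in I)
\]
is nonincreasing as an interval $I$ of length $\ell$ moves to the right inside $[0,\alpha]$. Since $U$ and $1-U$ have the same law, $S$ takes the same value at the leftmost and rightmost positions of $I$ in $[1-\alpha,\alpha]$. It is therefore constant over all positions in between.

Pairs with correlation $1$ or $0$ contribute the constants $\ell$ and $\ell^2$. A pair with correlation $-1$ contributes $\ell$ when $I$ is centered at $1/2$, and nothing when $I$ lies to one side of $1/2$. Every other pair contributes $O(\ell^2)$ as $\ell\to0$ with the center fixed. Hence no correlation equals $-1$. Removing the constant contributions, dividing by $\ell^2$ and letting $\ell\to0$, we find that
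\[
\sum_{i<j:\ 0<|\Sigma_{ij}|<1}(1-\Sigma_{ij}^2)^{-1/2}\exp\Big\{\frac{\Sigma_{ij}}{1+\Sigma_{ij}}\,z^2\Big\}
\]
is constant for $z$ near zero. Each term is strictly convex in $z^2$, so the sum must be empty.

\medskip\noindent
\emph{Row 6.} Take $c_j=j/J-\theta$ with $0<\theta<1/J$. Suppose that the chosen cell is the $l$th, where $l\le n$. The maximum in the definition of $F(c+\theta)$ is then $n-l+1$. If some null lies in $(l/J-\theta,l/J]$, the maximum in the definition of $F(c)$ is at most $n-l$. The second maximum never exceeds the first, so
\[
F(c+\theta)-F(c)\ge\frac nJ\{1-(1-J\theta)^n\}=(1+o(1))\,n^2\theta\qquad(\theta\to0).
\]
The right side of \eqref{eq:sup} is the supremum of $\{F(c+\theta)-F(c)\}/(n\theta)$. It is therefore at least $n$, and by \eqref{eq:lip} it equals $n$.

\end{document}
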